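# Robust linear discriminant analysis for arbitrarily many groups: a uniform expansion of the error rate and the optimal order of influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $g$ normal groups in dimension $p$ with a common covariance matrix, each classified correctly by the Bayes rule with probability at least $3/4$. We prove a second order expansion of the error rate whose constants do not depend on $g$, on $p$, on the priors, or on the arrangement of the centers.

The expansion determines the cost of outliers for each configuration separately. Let a fraction $\varepsilon$ of the training data be arbitrary, with no group receiving more than twice its share. For an explicit functional $\Gamma$ of the configuration, one rule, knowing neither the parameters nor $\varepsilon$, has excess error at most $C\Gamma\varepsilon^2$ with high probability. Every rule has excess error at least $c\Gamma\varepsilon^2$, either at that configuration or at one indistinguishable from it. Here $c$ and $C$ are absolute, $\varepsilon$ must lie below a polylogarithmic threshold, and the upper bound needs group sizes of order $(p+\log g)/\varepsilon^2$. The rule can be tuned to have classification efficiency one. We also obtain the expected loss of the classical rule, with its exact constant and a uniform remainder.

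*Keywords:* Classification efficiency, Contamination, Ehrhard's inequality, Error rate, Fisher rule, Many groups.

## 1 Introduction

A discriminant rule is built from a training sample with known group labels, and it is judged by how often it misclassifies new observations. In Fisher's linear method the groups are modelled as $N(\mu_j,\Sigma)$ in $\mathbb R^p$, with prior probabilities $\pi_j$, for $j=1,\ldots,g$. When all discriminant functions are kept, an observation $x$ goes to the group maximising

$$\log\pi_j-\tfrac12(x-\mu_j)^t\Sigma^{-1}(x-\mu_j).\tag{1.1}$$

This rule has the smallest possible error rate, $\mathrm{ER}_{\rm opt}$. The classical sample version inserts maximum likelihood estimates into (1.1). Robust versions insert estimates that resist outliers; see Randles et al (1978), Hawkins and McLachlan (1997) and He and Fung (2000).

Croux, Filzmoser and Joossens (2005; see also 2008) studied the effect of outliers on the error rate itself. They observed that its influence function vanishes, so that contamination of size $\varepsilon$ has an effect of order $\varepsilon^2$. They computed the second order term and derived classification efficiencies in the sense of Efron (1975). Their calculations need collinear centers. They left general centers open, and doubted that a theory was possible without a tractable formula for the error rate.

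For a *fixed* model, the leading term of the excess error is an integral over the Bayes boundary; see O'Neill (1980) and, for several groups, Setoudehtazang and McLachlan (2026). Such a limit does not say when it becomes accurate. With many groups the boundary has many tiny faces, which appear and disappear under very small changes of the parameters. Finite sample results cover two groups (Cai and Zhang 2019), or give upper bounds containing powers of $g$ (Luo and Qi 2015, Bing and Wegkamp 2023), and they assume clean data. Under contamination, optimal rates are known for the parameters (Chen, Gao and Ren 2018). For distribution-free classification the optimal loss is linear in $\varepsilon$ (Blanc 2026).

This paper makes three contributions. They all assume that the Bayes rule classifies each group correctly with probability at least $3/4$.

1. Theorem 1 gives a second order expansion of the error rate with absolute constants. It is uniform over the number of groups, the dimension, the priors and the geometry.
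2. Theorem 2 determines, for each configuration and up to an absolute factor, the least excess error attainable under a small amount of contamination spread over the groups, given enough data.
3. Theorem 3 gives the expected loss of the classical rule for arbitrary centers, with a remainder that allows $g$ and $p$ to grow.

To our knowledge, no earlier expansion or robustness bound for the error rate has this uniformity.

The proof starts from an identity: the second derivatives of the groupwise error rates add up to the boundary integral. Ehrhard's (1983) inequality shows that they all have the same sign, which bounds the third derivative by the second. This is a self-concordance property like the one Bach (2010) used for the smooth logistic loss. It applies only to changes of the priors, so we reduce general changes to that case by conditioning on a noisy copy of the observation, a device familiar from stochastic localisation (Eldan 2013). We also use Nazarov's (2003) method for bounding Gaussian surface area. Quadratic forms built on the faces of a partition occur in Kitagawa, Mérigot and Thibert (2019) and Milman and Neeman (2022).

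Section 2 states the expansion, Section 3 treats contamination, and Section 4 treats efficiency. Section 5 gives examples and Section 6 concludes. All proofs are in the Appendix.

## 2 Error Rate

Let $\theta=(\pi_j,\mu_j,\Sigma)$, and let $H_\theta$ be the joint distribution of an observation $X$ and its label $Y$. The data to classify always follow $H_\theta$. We assume:

**(M)** There are $g\ge2$ groups $H_j=N(\mu_j,\Sigma)$, with distinct centers, positive priors and non-singular $\Sigma$. Rule (1.1) classifies each group correctly with probability at least $3/4$.

To analyse a rule we use coordinates in which $\Sigma=I_p$; the rule itself does not know $\Sigma$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The standard normal distribution function and density are $\Phi$ and $\phi$.

Let $f_j$ be $\pi_j$ times the density of $H_j$. Put $\ell_j=\log f_j$, $f_*=\max_jf_j$, $z_j=x-\mu_j$ and $\Delta_{jk}=|\mu_j-\mu_k|$. On the face $F_{jk}=\{f_j=f_k=f_*\}$ define the measure

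$$d\nu_{jk}=\frac{f_*}{\Delta_{jk}}\,dS,$$

where $S$ is $(p-1)$-dimensional surface measure. For functions $e=(e_1,\ldots,e_g)$ set

$$Q(e)=\sum_{j<k}\int(e_j-e_k)^2\,d\nu_{jk},\qquad \kappa=\sum_{j<k}\nu_{jk}(F_{jk}).$$

Let $\mathrm{ER}(e)$ be the error rate of the rule maximising $\ell_j+e_j$.

**Theorem 1** *Assume* **(M)**. *Let each $e_j$ be a polynomial of degree at most two with $\int e_j^2\,dH_j\le r^2$. For every $\lambda\ge1$ with $\lambda^2r\le c$,*

$$\Big|\mathrm{ER}(e)-\mathrm{ER}_{\rm opt}-\tfrac12Q(e)\Big|\le C\big(\kappa\,\lambda^{7/3}r^{13/6}+e^{-c\lambda}\big).\tag{2.1}$$

The natural scale of $Q(e)$ is $\kappa r^2$. With $\lambda=C\log(1/(\kappa r))$, the remainder is $o(\kappa r^2)$ whenever $r\log^{14}(1/\kappa)\to0$, however $g$, $p$ and $\theta$ vary. Some condition like **(M)** is needed. For two equally likely groups at distance $\Delta\to0$, a fixed change of the priors has excess error at most $\Delta$, while $Q$ is of order $1/\Delta$.

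To apply the theorem to plug-in rules, let $u=((b_j),(h_j),E)$, with $b_j\in\mathbb R$, $h_j\in\mathbb R^p$ and $E$ a symmetric matrix. Put

$$e^u_j=b_j+h_j^tz_j+\tfrac12z_j^tEz_j,\qquad \|u\|=\max\Big\{\max_j|b_j|,\ \max_j|h_j|,\ \|E\|_{(g)}\Big\},$$

where $\|E\|_{(g)}^2$ is the sum of the $\min(g,p)$ largest squared eigenvalues of $E$. We write $Q(u)$ for $Q(e^u)$.

Adding one function to all the $e_j$ changes neither the rule nor $Q$. Let $P$ project onto the orthogonal complement of the span of the $\mu_j-\mu_k$. Since $Pz_j$ does not depend on $j$, we may replace $z_j^tEz_j$ by $z_j^tE_0z_j-\operatorname{tr}E_0$, where $E_0=E-PEP$. As $\|E_0\|_F^2\le2\|E\|_{(g)}^2$, these *reduced* polynomials satisfy the hypothesis of Theorem 1 with $r=\sqrt3\,\|u\|$.

Inserting estimates into (1.1) gives the rule with

$$h_j=\hat\Sigma^{-1}(\hat\mu_j-\mu_j),\qquad b_j=\log\frac{\hat\pi_j}{\pi_j}-\tfrac12h_j^t(\hat\mu_j-\mu_j),\qquad E=I_p-\hat\Sigma^{-1}.$$

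Call $\hat u=((\hat\pi_j/\pi_j-1),(\hat\mu_j-\mu_j),\hat\Sigma-I_p)$ the *estimation error*. Then

$$\|u-\hat u\|\le C\|\hat u\|^2\qquad\text{whenever }\|\hat u\|\le\tfrac12.\tag{2.2}$$

## 3 Influence of Contamination

If $u$ collects the influence functions of the estimators at $(x,y)$, Theorem 1 identifies $Q(u)$ as the second order influence of $(x,y)$ on the error rate. The corresponding measure for the configuration as a whole is

$$\Gamma=\Gamma(\theta)=\max_{\|u\|\le1}Q(u).$$

**Proposition 1** *Under* **(M)**, *$\ \kappa\le\mathrm{ER}_{\rm opt}$ and $\ 2\kappa\le\Gamma\le C\kappa\log^2(1/\kappa)$.*

The training sample consists of $n$ independent draws from a member of

$$\mathcal N_\varepsilon(\theta)=\big\{H:\ H\ge(1-\varepsilon)H_\theta,\ \ H(Y=j)\le(1+\varepsilon)\pi_j\text{ for all }j\big\}.$$

Equivalently, $H=(1-\varepsilon)H_\theta+\varepsilon G$, where $G$ is arbitrary except that $G(Y=j)\le2\pi_j$. Without this restriction the outliers could swamp whole groups, at a cost linear in $\varepsilon$. Unrestricted contamination of size $\varepsilon$ is contained in $\mathcal N_{\varepsilon/\pi_{\min}}(\theta)$.

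Fix a confidence parameter $t\ge1$, and write

$$m=n\pi_{\min},\qquad p'=p+\log g,\qquad r_n=\sqrt{(p'+t)/m}.$$

The robust rule is built from standard depth and minimum distance estimators (Donoho and Liu 1988, Chen, Gao and Ren 2018).

1. Estimate $\pi_j$ by the frequency $n_j/n$. Let $\tilde\mu_j$ be a Tukey median of group $j$.
2. Pair off the observations within each group and form the differences $(X-X')/\sqrt2$. Let $\mathcal A$ be the class of sets $\{x:x^tAx>a\}$, with $A$ symmetric of rank at most $g$. Let $\tilde\Sigma$ minimise, to within $1/n$, the largest discrepancy over $\mathcal A$ between $N(0,\tilde\Sigma)$ and the empirical distribution of these differences.
3. Compute the classical estimates $\hat\mu_j,\hat\Sigma$. Insert them into (1.1) if all $|\tilde\Sigma^{-1/2}(\hat\mu_j-\tilde\mu_j)|$ and $\|\tilde\Sigma^{-1/2}\hat\Sigma\tilde\Sigma^{-1/2}-I_p\|_{(g)}$ are at most $C_0\sqrt{(p'+t)/\min_jn_j}$, where $C_0$ is a large absolute constant. Otherwise insert $\tilde\mu_j,\tilde\Sigma$.

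The rule uses only the data and $t$. Denote its error rate by $\mathrm{ER}_n$.

**Theorem 2** *Assume* **(M)**, *and let $L=\log(1/\kappa)$.*

*(a) If $\varepsilon+r_n\le cL^{-14}$, then for every $H\in\mathcal N_\varepsilon(\theta)$, with probability at least $1-e^{-t}$,*

$$\mathrm{ER}_n-\mathrm{ER}_{\rm opt}\le C\,\Gamma(\theta)\,(\varepsilon+r_n)^2.$$

*(b) If $0<\varepsilon\le cL^{-14}$, there is a model $\theta'$ of normal groups with a common covariance matrix such that $\mathcal N_\varepsilon(\theta)\cap\mathcal N_\varepsilon(\theta')\neq\emptyset$, and every classifier has excess error at least $c\,\Gamma(\theta)\,\varepsilon^2$ under $\theta$ or under $\theta'$.*

*(c) If $r_n\le c$ and $H=H_\theta$, the robust rule equals the classical rule with probability at least $1-e^{-t}$.*

In (b), both models can produce the same training distribution. So, for any method and any $n$, one of them incurs excess error at least $c\Gamma\varepsilon^2$ with probability at least $1/2$. This two-model argument follows He and Simpson (1993), and its use as a benchmark at an individual parameter follows Cai and Low (2015). Once $m\ge(p'+t)/\varepsilon^2$, parts (a) and (b) match up to an absolute factor.

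The next bounds require no knowledge of the faces.

**Corollary 1** *Assume* **(M)**, *let $H\in\mathcal N_\varepsilon(\theta)$, and put $r=\varepsilon+r_n$. With probability at least $1-e^{-t}$ we have $\mathrm{ER}_n-\mathrm{ER}_{\rm opt}\le Cr^2$. If $r\log^2(1/\mathrm{ER}_{\rm opt})\le c$, then on the same event*

$$\mathrm{ER}_n\le\mathrm{ER}_{\rm opt}\,\big\{1+Cr^2\log^2(1/\mathrm{ER}_{\rm opt})\big\}.$$

## 4 Classification Efficiencies

Let $\mathrm{Loss}_n$ be the expected excess error of the classical rule trained on $H_\theta$. The rule may be defined arbitrarily when the estimates do not exist. Put

$$A(\theta)=\frac12\sum_{j<k}\int\Big\{\frac{1+|z_j|^2}{\pi_j}+\frac{1+|z_k|^2}{\pi_k}+\frac{\Delta_{jk}^2}{4}|z_j+z_k|^2+\log^2\frac{\pi_j}{\pi_k}\Big\}\,d\nu_{jk}.$$

For $g=2$ this is the asymptotic loss given by Proposition 4 of Croux, Filzmoser and Joossens (2005) for the classical estimators.

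**Theorem 3** *Assume* **(M)**, *and let $\Lambda=\log(m/\kappa)$. If $m\ge C$ and $p'\Lambda^5\le cm$, then*

$$\Big|\mathrm{Loss}_n-\frac{A(\theta)}n\Big|\le C\kappa\Big(\frac{p'}m\Big)^{13/12}\Lambda^4.$$

*Moreover, $A(\theta)\ge c\kappa p/\{\pi_{\max}\log(1/\kappa)\}$.*

For example, suppose that $\pi_{\max}/\pi_{\min}$ is bounded and $\log g=O(p)$. Then $n\,\mathrm{Loss}_n/A(\theta)\to1$ whenever $m/(p\Lambda^{60})\to\infty$. So the asymptotic loss remains valid for exponentially many groups in any arrangement satisfying **(M)**.

For fixed $\theta$, take $t=\log^2n$ in the robust rule. By Theorem 2(c), its expected loss differs from $\mathrm{Loss}_n$ by $o(1/n)$. Its asymptotic relative classification efficiency is therefore one. Since $r_n\to0$, it also attains the optimal order $\Gamma\varepsilon^2$ under contamination.

## 5 Examples

**Two equally likely groups.** At distance $\Delta\ge2$ we have $\kappa=\phi(\Delta/2)/(2\Delta)$. A direct calculation on the separating hyperplane shows that $\Gamma$ is of order $\kappa\Delta^2$, that is, of order $\mathrm{ER}_{\rm opt}\log(1/\mathrm{ER}_{\rm opt})$.

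**A rare group.** Take two groups, with priors placing the boundary at distance one from $\mu_1$, and let $\Delta\to\infty$. Then $\log(1/\kappa)\sim\Delta^2/2$. Taking for $E$ the projection onto $\mu_2-\mu_1$ gives $\Gamma\ge\kappa\{(\Delta-1)^2-1\}^2/4$. Hence the upper bound in Proposition 1 is sharp.

**Many equidistant groups.** Take $g$ equally likely groups at mutual distance $\Delta$, with $\Delta$ chosen so that $\mathrm{ER}_{\rm opt}=0.1$. If $T$ is the maximum of $g-1$ independent standard normal variables, then

$$\mathrm{ER}_{\rm opt}=\mathbb E\,\Phi(T-\Delta/\sqrt2),\qquad \kappa=\frac{\mathbb E\,\phi(T-\Delta/\sqrt2)}{\sqrt2\,\Delta}.$$

As $g\to\infty$, we get $\Delta\sim2\sqrt{\log g}$, and $\kappa$ is of order $(\log g)^{-1/2}$. By Proposition 1, $\Gamma\to0$. Thus the sensitivity to outliers vanishes while the error rate stays fixed.

An analysis by pairs of groups cannot detect this. Replacing each face by its whole hyperplane replaces $\kappa$ by $(g-1)\phi(\Delta/2)/(2\Delta)=g^{1/2+o(1)}$.

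## 6 Conclusions

The second order analysis of the error rate needs neither collinear centers nor a bounded number of groups. Under **(M)**, one quadratic form describes the excess error uniformly. Its maximum $\Gamma$ gives the optimal order of the loss under contamination, and its expectation gives the classification loss at the model.

The results have limits. The constants in Theorem 2(a) and (b) do not coincide, and the sampling term $\Gamma r_n^2$ is not claimed to be optimal. The constants and exponents have not been optimised for numerical use. Groups that the Bayes rule itself classifies poorly, and rules using fewer discriminant functions, are not covered. We give no fast algorithm for the robust rule, although Theorem 1 turns the accuracy guarantee of any other estimator into a guarantee for its error rate.

## Appendix

We use the following known results. Here $\gamma$ is a standard normal distribution.

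* **Ehrhard (1983).** For nonempty convex sets $A,B$ and $0\le s\le1$, $\ \Phi^{-1}\gamma(sA+(1-s)B)\ge s\,\Phi^{-1}\gamma(A)+(1-s)\,\Phi^{-1}\gamma(B)$.
* **Gaussian isoperimetry (Borell 1975).** If $\gamma(A)\ge\Phi(a)$, the $s$-neighbourhood of $A$ has measure at least $\Phi(a+s)$.
* **Uniform deviations (see Vershynin 2018).** For $N$ independent observations and a class of VC dimension $V$, all empirical frequencies are within $C\sqrt{(V+t)/N}$ of their expectations, with probability at least $1-e^{-t}$.
* **Warren (1968).** A class of sets defined by one inequality that is polynomial of bounded degree in $k$ real parameters has VC dimension $O(k)$.
* **Devroye, Mehrabian and Reddad (2018).** The total variation distance between $N(0,I)$ and $N(0,\Sigma')$ is at least $\min(1,\|\Sigma'-I\|_F)/100$.

**Notation.** Let $M_j=\ell_j-\max_{k\ne j}\ell_k$. With $\omega_{jk}=(\mu_k-\mu_j)/\Delta_{jk}$, write

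$$\ell_j-\ell_k=\Delta_{jk}(d_{jk}-\omega_{jk}^tz_j).$$

Condition **(M)** gives $\Phi(d_{jk})\ge3/4$. Hence

$$d_{jk}\ge\tfrac23,\qquad\Delta_{jk}=d_{jk}+d_{kj}\ge\tfrac43,\qquad M_j(\mu_j)\ge\tfrac89.$$

For $v\in\mathbb R^g$, let $R_j(v)$ and $F_{jk}(v)$ be the regions and faces of the scores $\ell_j+v_j$. If $|v|_\infty\le1/3$, every score is strictly the largest at its own center. It follows that *no three scores agree on a hyperplane*, since one of them would then be a convex combination of the other two.

**Lemma 1**

*(i) $H_j(M_j\ge1/3)\ge1/2$ for every $j$, and $\kappa\le\mathrm{ER}_{\rm opt}$.*

*(ii) For $\psi\ge0$, $\ \sum_{k\ne j}\int\psi\,d\nu_{jk}\le4\pi_j\int\sup_{|w|\le1}\psi(x+w)\,dH_j(x)$.*

*(iii) Let $e_j$ be a polynomial of degree at most two with $\int e_j^2dH_j\le r^2$, and put $e_j^*=|e_j|+|\nabla e_j|+r$. Then*

$$\pi_j\int\exp(ce_j^*/r)\,dH_j+\sum_{k\ne j}\int\exp(ce_j^*/r)\,d\nu_{jk}\le C\pi_j.$$

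*Proof.* (i) Let $G_j(s)=H_j(M_j<s)$ for $0\le s\le1/3$. By the coarea formula, $G_j'(s)=\sum_kS_k/\Delta_{jk}$, where $S_k$ is the integral of the density of $H_j$ over the face of $\{M_j\ge s\}$ lying in $\{\ell_j-\ell_k=s\}$.

The hyperplane of this face is at a distance $d\in[0,\Delta_{jk}]$ from $\mu_j$. The outward normal prism over the face has $H_j$-measure

$$S_k\,\frac{\Phi(-d)}{\phi(d)}\ge\frac{S_k}{1+d}\ge\frac{S_k}{2\Delta_{jk}}.$$

These prisms lie outside the convex set $\{M_j\ge s\}$. They are disjoint up to null sets, because nearest points in a convex set are unique. Hence $G_j'\le2G_j$, and so $G_j(1/3)\le e^{2/3}/4<1/2$. At $s=0$ we obtain $2\kappa=\sum_j\pi_jG_j'(0)\le2\,\mathrm{ER}_{\rm opt}$.

(ii) For $x\in F_{jk}$ and $0<s<1/\Delta_{jk}\le3/4$,

$$f_j(x+s\omega_{jk})=f_j(x)\exp(-sd_{jk}-s^2/2)\ge f_j(x)/4.$$

Integrate over $x$ and $s$, and sum over the disjoint prisms.

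(iii) Write $e_j=b+h^tz_j+(z_j^tEz_j-\operatorname{tr}E)/2$, so that $b^2+|h|^2+\|E\|_F^2/2\le r^2$. The bound on the first term follows from the moment generating functions of normal linear and quadratic forms. Since $e_j^*(x+w)\le4e_j^*(x)$ for $|w|\le1$, part (ii) gives the bound on the second term. □

The next lemma is the main step. Let $W$ be either the constant $1$ or a normal density with covariance proportional to $I_p$. Then $f_jW$ equals a constant $w_j$ times the density of a normal distribution $H_j^W$. Put

$$B_j=\max\big\{0,\,-\Phi^{-1}\big(H_j^W(M_j\ge1/3)\big)\big\}.$$

For $v\in\mathbb R^g$ and $0\le s\le1$, define

$$q_{jk}(s)=\int_{F_{jk}(sv)}\frac{e^{sv_j}f_jW}{\Delta_{jk}}\,dS=q_{kj}(s),\qquad q(s)=\sum_{j<k}q_{jk}(s)(v_j-v_k)^2.$$

**Lemma 2** *Let $|v|_\infty\le\tau\le1/12$, $K\ge1$ and $\tau K^2\le1$. Then, for $0\le s\le1$,*

$$|q(s)-q(0)|\le C\tau K^2q(0)+C\tau^3\sum_jw_jB_j^3\,1\{B_j>K\}.$$

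*Proof.* Within its hyperplane, $F_{jk}(sv)$ is cut out by affine constraints whose offsets are affine in $s$. A constraint that is constant on the hyperplane never changes sign, since no three scores agree there. Hence $q_{jk}$ is Lipschitz in $s$, and the second derivatives below exist almost everywhere.

Put $w_j(s)=e^{sv_j}w_j$ and $P_j(s)=H_j^W(R_j(sv))$. The face $F_{jk}(sv)$ moves with normal speed $(v_j-v_k)/\Delta_{jk}$, so

$$w_j(s)P_j'(s)=\sum_{k\ne j}q_{jk}(s)(v_j-v_k).\tag{A.1}$$

Therefore $\sum_jw_j(s)P_j'=0$ and $\sum_jv_jw_j(s)P_j'=q$. Differentiating these two identities gives

$$\sum_jw_j(s)P_j''=-q,\qquad q'=\sum_{j<k}q_{jk}(v_j-v_k)^2(v_j+v_k)+\sum_jv_jw_j(s)P_j''.$$

By the first of these, $\sum_jw_j(s)|P_j''|=q+2\sum_jw_j(s)(P_j'')_+$. Thus

$$|q'|\le3\tau q+2\tau\sum_jw_j(s)(P_j'')_+.\tag{A.2}$$

The set $\{(x,v):x\in R_j(v)\}$ is convex. By Ehrhard's inequality, $v\mapsto\Phi^{-1}H_j^W(R_j(v))$ is concave on $|v|_\infty\le1/3$. With $\alpha=\Phi^{-1}(P_j(s))$, this gives

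$$P_j''\le-\alpha\,(P_j')^2/\phi(\alpha).\tag{A.3}$$

So only groups with $\alpha<0$ contribute to the sum in (A.2).

Take such a group, and lower the $j$th coordinate of $sv$ by $1/6$. The region still contains $\{M_j\ge1/3\}$, so $\Phi^{-1}$ of its measure falls from $\alpha<0$ to no less than $-B_j$. The initial rate of decrease is $\sum_kq_{jk}/\{w_j(s)\phi(\alpha)\}$. Concavity now gives

$$-\alpha\le B_j,\qquad\sum_{k\ne j}q_{jk}\le6B_j\,w_j(s)\,\phi(\alpha).\tag{A.4}$$

Combining (A.1), (A.3), (A.4) and the Cauchy–Schwarz inequality, we get

$$w_j(s)(P_j'')_+\le6B_j^2\sum_{k\ne j}q_{jk}(v_j-v_k)^2.$$

The groups with $B_j\le K$ contribute at most $12K^2q$ in total. By (A.4), any other group contributes at most $C\tau^2w_jB_j^3$. Hence

$$|q'|\le27\tau K^2q+C\tau^3\sum_jw_jB_j^3\,1\{B_j>K\},$$

and Gronwall's inequality completes the proof. □

For $W=1$, Lemma 1(i) gives $B_j=0$ for all $j$. Apply Lemma 2 with $v$ equal to $\pm1/12$ in coordinate $j$ and zero elsewhere. It shows that, on $[-1/12,1/12]$, the density of $M_j$ under $H_j$ is at most $C$ times its value at zero. Summing over $j$,

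$$\sum_j\pi_jH_j(|M_j|\le s)\le C\kappa s\qquad(0\le s\le1/12).\tag{A.5}$$

Now let $e$, $r$ and $\lambda$ be as in Theorem 1. Put

$$\tau=\lambda r,\qquad\sigma=(\lambda^2r)^{1/3},\qquad K^2=\sigma/\tau.$$

Then $\tau\le\sigma$, both are small, and $\sigma^2K^2=\lambda$. Let $\bar e_j$ be $e_j$ clipped to $[-\tau,\tau]$. By Lemma 1(iii),

$$Q(\bar e)\le4\kappa\tau^2,\qquad|Q(e)-Q(\bar e)|\le Cr^2e^{-c\lambda},\tag{A.6}$$

$$\sum_j\int_{\{|e_j|>\tau\}}f_j\,(1+\exp e_j)\,dx\le Ce^{-c\lambda}.\tag{A.7}$$

Note that (A.6) holds for all $r>0$ and $\lambda\ge1$.

Let $j^*=j^*(x)$ be the Bayes label. For $a\in\mathbb R^g$, set

$$D(x,a)=\max_k\{\ell_k(x)+a_k\}-\ell_{j^*}(x)-a_{j^*}.$$

For a function $a(x)$, set $\Psi(a)=\int f_*(x)D(x,a(x))\,dx$.

**Lemma 3** *For $0\le s\le2$, $\ \ |\Psi(s\bar e)-\tfrac12s^2Q(e)|\le C(\kappa\sigma\tau^2+re^{-c\lambda})$.*

*Proof.* **Step 1: constant perturbations.** Let $|v|_\infty\le2\tau$. For almost every $x$, the function $s\mapsto D(x,sv)$ is convex, piecewise linear, and zero near $s=0$. Its slope jumps by $|v_j-v_k|$ when $x\in F_{jk}(sv)$. The coarea formula gives

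$$\int f_*W\,D(x,v)\,dx=\int_0^1(1-s)\sum_{j<k}(v_j-v_k)^2\int_{F_{jk}(sv)}\frac{f_*W}{\Delta_{jk}}\,dS\,ds.$$

On $F_{jk}(sv)$, the ratio $e^{sv_j}f_j/f_*$ lies between $e^{-2\tau}$ and $e^{2\tau}$. Lemma 2 therefore yields

$$\Big|\int f_*W\,D(x,v)\,dx-\tfrac12q(0)\Big|\le C\sigma q(0)+C\tau^3\sum_jw_jB_j^3\,1\{B_j>K\}.\tag{A.8}$$

**Step 2: conditioning on a noisy copy.** Let $X'=X+\sigma Z$, with $Z$ standard normal and independent of $X$. Take for $W$ the $N(x',\sigma^2I_p)$ density. Then $H_j^W$ is the law of $X$ given $X'=x'$ in group $j$, and $w_j/\pi_j$ is the density of $X'$ in that group.

The vector $\xi=(X'-\mu_j)/\sqrt{1+\sigma^2}$ is standard normal. The law $H_j^W$ has mean $\mu_j+\xi/\sqrt{1+\sigma^2}$ and covariance $\sigma^2I_p/(1+\sigma^2)$. By the Neyman–Pearson lemma,

$$\beta(\xi)=\Phi^{-1}H_j^W(M_j\ge1/3)$$

is Lipschitz with constant $1/\sigma$. Lemma 1(i) says that $\mathbb E\,\Phi(\beta)\ge1/2$, so $\Pr(\beta\ge-1)\ge1/3$. Isoperimetry then gives $\Pr(\sigma B_j>y)\le\Phi(2-y)$ for $y\ge1$. Since $\sigma K=\sqrt\lambda$, the integral over $x'$ of the last term in (A.8) is at most

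$$C\tau^3\sigma^{-3}e^{-c\lambda}\le Cre^{-c\lambda}.$$

Let $E_j$ be the Hessian of $e_j$, and let $v_j(x')$ be $e_j(x')-\sigma^2\operatorname{tr}E_j/2$ clipped to $[-\tau,\tau]$. For fixed $x'$, the vector $sv(x')$ is a constant perturbation. Apply (A.8) to it and integrate over $x'$. Writing $v^Z(x)=v(x+\sigma Z)$ and using $Q(v^Z)\le4\kappa\tau^2$, we get

$$\big|\mathbb E\,\Psi(sv^Z)-\tfrac12s^2\,\mathbb E\,Q(v^Z)\big|\le C(\kappa\sigma\tau^2+re^{-c\lambda}).\tag{A.9}$$

**Step 3: removing the noise.** Clipping is 1-Lipschitz, so

$$\mathbb E|v_j^Z(x)-\bar e_j(x)|\le\mathbb E\big|\sigma Z^t\nabla e_j(x)+\tfrac12\sigma^2(Z^tE_jZ-\operatorname{tr}E_j)\big|\le\sigma e_j^*(x).$$

Bound $e_j^*$ by $\tau+e_j^*1\{e_j^*>\tau\}$. Lemma 1(iii) then gives

$$|\mathbb E\,Q(v^Z)-Q(\bar e)|\le4\tau\sigma\sum_j\sum_{k\ne j}\int e_j^*\,d\nu_{jk}\le C(\kappa\sigma\tau^2+re^{-c\lambda}).$$

If $|a|_\infty,|a'|_\infty\le2\tau$, only scores within $4\tau$ of the largest can attain the maximum in $D$. Hence

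$$f_*\,|D(x,a)-D(x,a')|\le e^{4\tau}\sum_jf_j\,|a_j-a'_j|\,1\{|M_j|\le4\tau\}.$$

With (A.5) and Lemma 1(iii), this bounds $|\mathbb E\,\Psi(sv^Z)-\Psi(s\bar e)|$ by $C(\kappa\sigma\tau^2+re^{-c\lambda})$ as well. The lemma follows from (A.9) and (A.6). □

**Proof of Theorem 1:** Let $k(x)$ maximise $\ell_j+e_j$. Let $\bar k(x)$ maximise $\ell_j+\bar e_j$, with $\bar k=k$ whenever possible. Put $\delta(x)=\ell_{j^*}-\ell_{\bar k}\in[0,2\tau]$.

The number $D(x,\bar e)+\delta$ is a subgradient of $s\mapsto D(x,s\bar e)$ at $s=1$. So, for $0<\eta\le1$,

$$\frac{\Psi(\bar e)-\Psi((1-\eta)\bar e)}\eta\le\Psi(\bar e)+\int f_*\delta\le\frac{\Psi((1+\eta)\bar e)-\Psi(\bar e)}\eta.$$

Take $\eta=\sqrt\sigma\ge r$. Lemma 3 and (A.6) give

$$\Big|\int f_*\delta-\tfrac12Q(e)\Big|\le C(\kappa\tau^2\sqrt\sigma+e^{-c\lambda}).$$

The clipped rule has excess error $\int f_*(1-e^{-\delta})=(1+O(\tau))\int f_*\delta$. Since $\tau^2\sqrt\sigma=\lambda^{7/3}r^{13/6}$, it satisfies (2.1).

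It remains to bound the integral of $f_*$ over $\{k\ne\bar k\}$. On this set there are two cases:

* $|e_{\bar k}|>\tau$, and then we use $f_*\le e^{2\tau}f_{\bar k}$;
* $|e_{\bar k}|\le\tau<|e_k|$, and then $f_*\le e^{3\tau}f_k\exp e_k$.

By (A.7), the integral is at most $Ce^{-c\lambda}$. □

**Proof of Proposition 1:** The first inequality is in Lemma 1(i). Taking independent random signs $b_j$, with $h_j=0$ and $E=0$, gives $\mathbb E\,Q(u)=2\kappa$. For the upper bound, apply (A.6) to the reduced polynomials with $r=\sqrt3$ and $\lambda=C\log(1/\kappa)$. □

**Proof of Theorem 3:** Put $Z_i=X_i-\mu_{Y_i}$, and define $u^\circ$ by

$$b_j^\circ=\frac{n_j}{n\pi_j}-1,\qquad h_j^\circ=\frac1{n\pi_j}\sum_{i:Y_i=j}Z_i,\qquad E^\circ=\frac1n\sum_iZ_iZ_i^t-I_p.$$

We use the standard tail bounds for binomial variables, normal vectors and Wishart matrices (Vershynin 2018). Together with $\|E\|_{(g)}\le\sqrt g\,\|E\|_{\rm op}$ and $g\le1/\pi_{\min}$, they give, for all $t\ge1$,

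$$\Pr\big\{\|u^\circ\|>C(r_n+r_n^2)\big\}\le e^{-t}/2.\tag{A.10}$$

The classical estimates satisfy

$$\hat\mu_j-\mu_j=\frac{h_j^\circ}{1+b_j^\circ},\qquad\hat\Sigma=I_p+E^\circ-\sum_j\hat\pi_j(\hat\mu_j-\mu_j)(\hat\mu_j-\mu_j)^t.$$

By (2.2), their perturbation $u$ obeys $\|u-u^\circ\|\le C\|u^\circ\|^2$ whenever $\|u^\circ\|\le c$.

At a point $x\in F_{jk}$, the difference $e_j^{u^\circ}-e_k^{u^\circ}$ is an average of $n$ independent copies of the centered variable

$$\frac{1\{Y=j\}}{\pi_j}(1+Z^tz_j)-\frac{1\{Y=k\}}{\pi_k}(1+Z^tz_k)+\tfrac12(z_j-z_k)^t(ZZ^t-I_p)(z_j+z_k).$$

Its variance is the integrand in $A(\theta)$, because $(|z_j|^2-|z_k|^2)/2=\log(\pi_j/\pi_k)$ on $F_{jk}$. Thus $\mathbb E\,Q(u^\circ)/2=A(\theta)/n$.

Take $r^2=Cp'\Lambda/m$. By (A.10), $\|u^\circ\|\le r$ outside an event of probability at most $(\kappa/m)^4$, and $\mathbb E\|u^\circ\|^4\le C$. The exceptional event therefore contributes at most $C(\kappa/m)^2$ to each of $\mathrm{Loss}_n$ and $\mathbb E\,Q(u^\circ)$.

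Off that event, $|Q(u)-Q(u^\circ)|\le C\Gamma r^3\le C\kappa\Lambda^2r^3$, and Theorem 1 applies with $\lambda=C\Lambda$. The total error is at most

$$C\kappa\Lambda^{7/3}r^{13/6}\le C\kappa(p'/m)^{13/12}\Lambda^4.$$

For the last assertion, note that

$$A(\theta)\ge\frac1{2\pi_{\max}}\sum_j\sum_{k\ne j}\int(1+|z_j|^2)\,d\nu_{jk}.$$

The measures in this sum have total mass $2\kappa$. By Lemma 1(ii), at most $Ce^{-cp}$ of this mass has $|z_j|^2\le p/4$. If $p\ge C\log(1/\kappa)$, the sum is therefore at least $\kappa p/4$. Otherwise the lower bound $2\kappa$ suffices. □

**Proof of Theorem 2(a):** We first show that, if $r=\varepsilon+r_n\le c$, the estimation error of the robust rule is at most $Cr$ with probability at least $1-e^{-t}/2$.

Bernstein's inequality gives $|n_j/(n\pi_j)-1|\le Cr$ for all $j$. Condition on the labels. The observations in group $j$ are then independent, with a law within total variation $2\varepsilon$ of $H_j$.

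The empirical frequencies of all halfspaces are consequently within $Cr$ of their $H_j$-probabilities, simultaneously for all $j$. So $\mu_j$, and hence $\tilde\mu_j$, has empirical depth at least $1/2-Cr$. It follows that $\Phi(-|\tilde\mu_j-\mu_j|)\ge1/2-Cr$, and therefore $|\tilde\mu_j-\mu_j|\le Cr$.

There are at least $n/3$ independent differences, each with a law within total variation $4\varepsilon$ of $N(0,I_p)$. Writing $A=\sum_{i\le g}a_iv_iv_i^t$ in the definition of $\mathcal A$ and applying Warren's bound shows that $\mathcal A$ has VC dimension $O(gp)$. Since $gp/n\le p/m$, the laws $N(0,\tilde\Sigma)$ and $N(0,I_p)$ differ by at most $Cr$ on $\mathcal A$.

Project both laws onto the $\min(g,p)$ eigenvectors of $\tilde\Sigma-I_p$ with the largest absolute eigenvalues. The likelihood ratio set of the projected laws belongs to $\mathcal A$. The bound of Devroye, Mehrabian and Reddad then gives $\|\tilde\Sigma-I_p\|_{(g)}\le Cr$. The third step of the rule changes the estimates by at most $Cr_n$, which proves the claim.

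By (2.2) and Theorem 1, for every $\lambda\ge1$ with $\lambda^2r\le c$,

$$\mathrm{ER}_n-\mathrm{ER}_{\rm opt}\le C\big(\Gamma r^2+\kappa\lambda^{7/3}r^{13/6}+e^{-c\lambda}\big).\tag{A.11}$$

Take $\lambda=C\log(1/(\kappa r))$. When $rL^{14}\le c$, this choice is allowed and the last two terms are at most $C\kappa r^2\le C\Gamma r^2$. □

**Proof of Theorem 2(b):** Choose $u$ with $\|u\|\le1$ and $Q(u)=\Gamma$. Let $e$ be $c_1\varepsilon$ times its reduced polynomials, where $c_1$ is a small absolute constant, and put $r=\sqrt3\,c_1\varepsilon$. Define

$$f_j'=\frac{f_j\exp e_j}{N},\qquad N=\sum_j\int f_j\exp e_j.$$

All the $e_j$ have the same Hessian, so this is a model $\theta'$ of normal groups with a common covariance matrix. We have $|N-1|\le Cr$ and $\int|f_j'-f_j|\le Cr\pi_j$. For $c_1$ small enough, the joint distribution with density proportional to $\max(f_j,f_j')$ therefore belongs to both $\mathcal N_\varepsilon(\theta)$ and $\mathcal N_\varepsilon(\theta')$.

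Take $\lambda=C\log(1/(\kappa r))$, and define $\tau$, $\sigma$ and $\bar e$ as before. For any classifier $k=k(x)$, put

$$a_1=\max_j\ell_j-\ell_k,\qquad a_2=\max_j(\ell_j+\bar e_j)-\ell_k-\bar e_k.$$

Then $a_1+a_2\ge J$, where $J=D(x,\bar e)-2D(x,\bar e/2)\in[0,2\tau]$.

The excess error under $\theta$ is $\int f_*(1-e^{-a_1})$. By (A.7), $N$ times the excess error under $\theta'$ is at least $e^{-\tau}\int f_*(1-e^{-a_2})-Ce^{-c\lambda}$. Moreover,

$$(1-e^{-a_1})+(1-e^{-a_2})\ge1-e^{-J}\ge e^{-2\tau}J.$$

By Lemma 3, the sum of the two excess errors is at least

$$c\{\Psi(\bar e)-2\Psi(\bar e/2)\}-Ce^{-c\lambda}\ \ge\ cQ(e)-C\kappa\lambda^{8/3}r^{7/3}-Ce^{-c\lambda}.$$

Here $Q(e)=\Gamma r^2/3\ge2\kappa r^2/3$. When $\varepsilon L^{14}\le c$, the two subtracted terms together are at most half of the first. The sum of the excess errors is thus at least $c\Gamma\varepsilon^2$. □

**Proof of Theorem 2(c):** At the model, the proof of (a) and the bound (A.10) show that the robust and the classical estimates both have estimation error at most $Cr_n$, with probability at least $1-e^{-t}$. On that event, $\min_jn_j\le2m$. For $C_0$ large enough, the third step therefore selects the classical estimates. □

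**Proof of Corollary 1:** The first bound is trivial for $r>c$. Otherwise use (A.11) with $\lambda=C\log(1/r)$, noting that $\kappa\le1/4$ and $\Gamma\le C$.

For the second bound, put $L_0=\log(1/\mathrm{ER}_{\rm opt})$ and take $\lambda=C(L_0+\log(1/r))$. Proposition 1 gives $\kappa\le\mathrm{ER}_{\rm opt}$ and $\Gamma\le C\,\mathrm{ER}_{\rm opt}L_0^2$. The condition $rL_0^2\le c$ gives $\lambda^2r\le c$ and $\lambda^{7/3}r^{1/6}\le CL_0^2$. Substituting these into (A.11) completes the proof. □
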